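# Seven Taxa Root a Species Tree under Gene Duplication, Loss and Coalescence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, unrooted gene trees determine the root of any species tree with at least five taxa, and QR-STAR (Tabatabaee et al., RECOMB 2023) estimates this root consistently. Whether a rooting method can be proven consistent under gene duplication and loss was left open. We answer this question for a model that combines the coalescent with an arbitrary history of duplications and losses, in which every new locus descends from a single gene copy. Rates and population sizes may vary freely between branches and gene families, and families may be filtered by copy number. We prove that unrooted gene trees with one copy per species identify every rooted species tree on $n\ge3$ taxa if and only if $n\ge7$. QR-STAR can be positively misleading in this model for every $n\ge5$. However, one inequality between quintet probabilities holds for every history, and it gives a statistically consistent rooting method that runs in linear time. The method is also consistent under the standard birth–death model of duplication and loss.

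**Keywords:** Species Tree Estimation · Rooting · Identifiability · Statistical Consistency · Gene Duplication and Loss

## 1 Introduction

The root of a species tree determines which groups of species are clades and in which direction traits have changed. It is usually placed using an outgroup or a molecular clock. When neither is reliable, one can try to infer it from the disagreement among gene trees.

Two major causes of this disagreement are incomplete lineage sorting (ILS), described by the multispecies coalescent (MSC), and gene duplication and loss (GDL), usually described by a birth–death process [3]. The DLCoal model [10] combines them. For the *unrooted* species tree, guarantees for quartet methods have been extended from the MSC to GDL [8] and then to DLCoal [9,7].

The theory of rooting has not made these extensions. Allman, Degnan, and Rhodes (ADR) [1] proved that five-taxon unrooted gene trees identify the root under the MSC. Their theorem led to Quintet Rooting (QR) [14] and to QR-STAR, which Tabatabaee, Roch, and Warnow proved consistent under the MSC [12,13]. Related work uses split probabilities [2] or gene tree branch lengths [5], or studies quintets on networks [4], all without GDL. STRIDE [6] and DISCO+QR [15] are designed for GDL but come with no consistency guarantee, and [12] asks whether rooting methods can be proven consistent under GDL models. Keeping only single-copy gene families does not avoid the problem, because different species may have retained different paralogs.

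In this paper, we determine when the root can be recovered under ILS and GDL together. We prove three results.

- A new method, Middle-Leaf Rooting (MLR), is statistically consistent on every species tree with at least seven taxa. It needs no knowledge of, or common values for, the rates of duplication, loss and coalescence (Theorems 1 and 2).
- The number seven is optimal. On the five-taxon tree, and on the six-taxon tree with three cherries, different roots can give exactly the same gene tree distribution. These are the only exceptions with at least five taxa (Theorem 3).
- One ancient duplication followed by losses can make QR and QR-STAR positively misleading, for any number of taxa $n\ge5$ (Theorem 4).

Our model contains the MSC and the birth–death GDL model exactly. Like DLCoal, it requires a new locus to descend from one gene copy, but it enforces this by a bottleneck instead of by conditioning. The negative results do not depend on this difference, whereas the positive result uses it (Section 2.2 and Remark 1).

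Section 2 gives the background and the model, and Section 3 describes MLR. Section 4 contains the theorems, and Section 5 concludes. The lemmas and Theorem 4 are proved in the Supplementary Materials.

## 2 Background

Throughout, $R$ is a rooted binary species tree on $n$ taxa, $T$ is its unrooted topology, and $R|_q$ is its restriction to a set $q$ of taxa. Gene trees are independent, identically distributed and free of estimation error.

### 2.1 ADR Theory and QR-STAR

Each of the 15 unrooted binary trees on five taxa has two cherries and one other leaf, which we call its *middle leaf*. We write $ab|c|de$ for the tree with cherries $ab$ and $de$.

A rooted five-taxon tree is a caterpillar, a balanced tree or a pseudo-caterpillar. For each one, ADR [1] list equalities and inequalities among the 15 gene tree probabilities that hold under the MSC.

QR and QR-STAR return the rooting of $T$ with the least total cost over a set $Q$ of quintets. The cost on a quintet is a weighted sum of the amounts by which the observed frequencies violate the ADR relations, with positive weights on the inequalities. QR-STAR adds a constant $C>0$ when the rooted shape differs from an estimated shape. The estimate is "pseudo-caterpillar" exactly when the sixth and seventh smallest frequencies differ by less than a positive threshold, which tends to zero with the number of genes. A *linear encoding* is a set $Q$ containing, for each edge of $T$, a quintet that meets every subtree adjacent to that edge.

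### 2.2 The DLC Model

We attach a stem edge above the root of $R$.

**Definition 1 (History).** *A history $H$ places finitely many duplications and losses on each edge, including the stem. It gives each interval into which these events cut the edges a coalescent length in $[0,\infty]$. There is one locus at the top of the stem. A duplication adds a locus, a loss removes one, and a speciation passes every locus to both child edges. No event occurs where no locus remains.*

A history records the number of loci at each point, but not which locus each event affects. Given $H$, a gene tree is generated as follows, with all choices independent.

1. Forward in time, each loss deletes a uniformly chosen locus. At each duplication, a uniformly chosen *mother* locus gives rise to a new *daughter* locus.
2. One locus is sampled uniformly in each species that has one, and a lineage starts there.
3. Backward in time, lineages follow their loci, and each pair in the same locus coalesces at rate 1. At a duplication, the lineages in the daughter merge in uniformly random pairs until at most one is left, and this lineage enters the mother. We call this the *founder rule*. At the top of the stem, all remaining lineages merge in the same way.

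We observe only the unrooted topology.

**Definition 2 (DLC model).** *A duplication–loss–coalescence (DLC) model on $R$ is any probability distribution on histories. It is regular if every five species are jointly present with positive probability and, almost surely, every internal edge of $R$ has positive, finite coalescent length.*

A history without events gives the MSC. In a birth–death process, the affected loci are uniform given the times and types of the events. Hence birth–death histories with all lengths infinite give the GDL model of [3,8]. The definition also allows rates that depend on the branch, the family, time or the current copy number. It is closed under conditioning on copy numbers, such as keeping only single-copy families.

DLCoal [10,7] prunes lost loci and then *conditions* the coalescent on the lineages of each daughter finding a common ancestor in time. The founder rule instead models a duplicate that arises on one chromosome and spreads quickly. It applies whether or not the mother is later lost.

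## 3 Middle-Leaf Rooting

For an ordered quintet $(a,b,c,d,e)$, give each gene tree the score

$$\varphi=\mathbb 1[e\text{ is the middle leaf}]-\mathbb 1[d\text{ is the middle leaf}],\tag{1}$$

computed on its restriction to these five taxa. Set $\varphi=0$ if one of them is absent, and let $\Delta=\mathbb E[\varphi]$.

The input to MLR is $T$ and $k$ unrooted gene trees. Multi-copy trees are first restricted to one uniformly chosen copy per species. We assume that deleting any internal vertex of $T$ leaves a component with at least three leaves. This holds whenever $n\ge7$, and also for the six-taxon caterpillar.

Let $\tau=\sqrt{(2/k)\ln(2n/\delta)}$, where $\delta=1/k$ by default. For each internal vertex $v$ of $T$, MLR does the following.

1. Choose a component of $T-v$ with at least three leaves. Let $v_2$ be its vertex adjacent to $v$, and let $v_1\ne v$ be an internal neighbor of $v_2$.
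2. Choose leaves $a$ and $b$ from the two subtrees at $v_1$ away from $v_2$, and $c$ from the subtree at $v_2$ containing neither $v$ nor $v_1$. Choose $d$ and $e$ from the other two components of $T-v$, one from each.
3. Let $\hat\Delta$ be the average of $\varphi$ over the gene trees. Point $v$ toward $e$ if $\hat\Delta>\tau$, toward $d$ if $\hat\Delta<-\tau$, and toward $a,b,c$ otherwise.

MLR roots $T$ on an edge toward which the largest number of vertices point. Each score requires a constant number of lowest common ancestor queries, and one traversal of $T$ finds the best edge. The running time is therefore $O(nk)$, plus the time to read the input.

Under the MSC on $((((a,b){:}t_1,c){:}t_2,d){:}t_3,e)$, the formulas of [1] give $\Delta=\frac16e^{-t_1-3t_2}(1-e^{-6t_3})$. The signal arises because a four-leaf coalescent tree is balanced with probability $1/3$, against $1/5$ for a uniformly random tree (see also [11]). Locating the root by combining symmetries with inequalities is also an idea of ADR [1,2]. What is new here is that the sign of $\Delta$ survives every history of duplications and losses, although other ADR inequalities are reversed.

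## 4 Theoretical Results

As in the quartet analyses of [8,7], we condition on copy numbers and use the symmetry among loci. We condition on the whole history, which makes the backward process Markov.

**Lemma 1 (Backward description).** *Given $H$, the process read from the leaves upward makes independent choices at the events. At a duplication with $N$ loci below it, the pair (daughter, mother) is uniform among the $N(N-1)$ ordered pairs. At a loss, an empty locus is added. At a speciation, the loci of each child edge are matched to those of the parent edge by a uniform bijection. The restriction of the gene tree to a set of species can be generated by following only their lineages.*

We will follow lineages along a single path to the top of the stem, with at most one further lineage joining on the way. A *state* at a point of this path records the current lineages and which of them share a locus. By Lemma 1, the state determines the law of the remaining process. Lineages that share a locus stay together and are exchangeable.

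**Lemma 2.** *Suppose that four lineages $i,j,l,m$ are distinct in a state, where $m$ may be yet to join, and that $i$ and $j$ share a locus. Then*
$$\mathbb P(ij|lm)\ \ge\ \tfrac13\ \ge\ \mathbb P(il|jm)=\mathbb P(im|jl).$$

### 4.1 The Middle-Leaf Inequality

Suppose that $R|_q=((((a,b),c),d),e)$ and that all five species are present in $H$. Let $v_1,\ldots,v_4$ be the internal vertices of $R|_q$, from lowest to highest. Let $N_i$ be the number of loci at $v_i$, and let $t_i$ be the coalescent length from $v_i$ to $v_{i+1}$. Let $J$ be the number of duplications between $v_1$ and $v_3$.

The *value* $F$ of a state above $v_3$ is the conditional expectation of $\varphi$. We write $x,y,z$ for any ordering of $a,b,c$, and call a locus *occupied* if it contains one of these three. We say that $e$ is *apart* if it has not yet joined or is alone in its locus.

The score is unchanged by permuting $a,b,c$, and it changes sign when $d$ and $e$ are exchanged. The first pair to coalesce forms a cherry, so

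$$\varphi=\begin{cases}\mathbb 1[xe|yz]&\text{if }d,x\text{ coalesce first},\\ \mathbb 1[Xe|zd]-\mathbb 1[Xd|ze]&\text{if }x,y\text{ coalesce first, forming }X.\end{cases}\tag{2}$$

**Lemma 3 (Cancellation).** *Suppose that $e$ is apart, that some coalescence has occurred, and that none has involved $d$ or $e$. Then $F=0$ if $d$ is alone, and $F$ sums to zero over the placements of $d$ in the occupied loci.*

**Lemma 4 (Bounds within a locus).** *Suppose that no coalescence has occurred.*

*(a) If $a,b,c,d$ share a locus, then $F=\frac16\,\mathbb P(\text{the first coalescence occurs in a locus not containing }e)$.*

*(b) If $x,y,d$ share a locus, then $F\ge-\big(\mathbb P(xy|ze)-\mathbb P(xz|ye)\big)$.*

*(c) If $x,d$ share a locus, then $F\le\mathbb P(xe|yz)$.*

Individual states can have negative value. The next proof shows that two sums of values remain nonnegative along the path.

**Theorem 1 (Middle-leaf inequality).** *Let $H$ be any history in which the species of $q=\{a,b,c,d,e\}$ are present, and let $\Delta(H)=\mathbb E[\varphi\mid H]$.*

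*(a) If $\{d,e\}$ is a clade of $R|_q$, then $\Delta(H)=0$.*

*(b) If $R|_q=((((a,b),c),d),e)$, then*
$$\Delta(H)\ \ge\ \frac{2^{-J}\,e^{-t_1-3t_2}\,(1-e^{-3t_3})}{6N_1N_2N_3}.\tag{3}$$

*Proof.* In (a), the lineages $d$ and $e$ reach their common ancestor in independent uniform loci, before meeting any of $a,b,c$. They are therefore exchangeable, and $\Delta(H)=0$.

For (b), consider a point above $v_3$ with $N$ loci. Consider states at this point in which nothing has coalesced, $e$ is apart, and there are $j\in\{1,2,3\}$ occupied loci. Whenever such states exist, define

- $W_j$, the sum of $F$ over the $j$ placements of $d$ in an occupied locus;
- $S_j$, the sum of $F$ over all $N$ placements of $d$, for points below $v_4$ only.

By symmetry, these sums depend only on $j$ and the point. For a point below $v_4$, let $t$ be its coalescent distance to $v_4$. Lemma 4(a) gives

$$0\le W_1\le\tfrac16\ \text{ everywhere},\qquad W_1\ge\tfrac16(1-e^{-6t})\ \text{ below }v_4.\tag{4}$$

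We claim that, wherever these quantities are defined,

$$W_j\ge0,\qquad S_j\ge0,\qquad S_1\ge\tfrac16(1-e^{-3t}).\tag{5}$$

We argue by induction downward from the top of the stem, where $N=1$ and the claim is vacuous. In each step, $N$ is the number of loci just below the step, and a superscript $+$ denotes a quantity just above it. Speciations other than $v_4$ only relabel the loci.

**Arrival of $e$.** At $v_4$, the lineage $e$ enters a uniform locus. Exchanging the positions of $d$ and $e$ negates $F$, so $S_j=0$. For the same reason, the terms of $W_j$ in which $e$ enters an occupied locus cancel. Hence $W_j=(1-j/N)W_j^+$, read as zero if $N=j$.

**An interval.** Regard the sums as functions of the distance from the upper end of the interval. In the backward equation, each possible coalescence contributes the value after it minus the current value.

There are $c_j$ pairs among $a,b,c$ that share a locus, where $(c_1,c_2,c_3)=(3,1,0)$. By Lemma 3, either sum becomes zero after such a pair coalesces. Also, for each $x$, exactly one placement of $d$ allows it to coalesce with $x$. By Eq. 2,

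$$W_j'=h_j-c_jW_j,\qquad S_j'=h_j-c_jS_j,$$

where

$$h_j=\sum_{x\in\{a,b,c\}}\big(\mathbb P(xe|yz)-F(d\text{ in the locus of }x)\big).$$

Lemma 4(c) gives $h_j\ge0$, so both sums stay nonnegative. Moreover, $h_1=1-3W_1\ge\frac12$ by Eq. 4. The function $\frac16(1-e^{-3t})$ solves $u'=\frac12-3u$, so the bound on $S_1$ is also preserved. Infinite intervals follow by taking limits.

**A loss.** The value of each state is unchanged, so $W_j=W_j^+$. There is one fewer unoccupied locus below the loss than above it, and all unoccupied placements of $d$ have the same value. Therefore

$$S_j=\frac{W_j^++(N-j)S_j^+}{N-j+1}.$$

This is a convex combination, so Eq. 5 follows from the induction hypothesis and Eq. 4.

**A duplication: the sums $S_j$.** Fix the daughter and the mother. The placements of $d$ outside the daughter correspond to all $N-1$ loci above the event. Their values sum to some $S_i^+\ge0$ if none of $a,b,c$ coalesce at the event, and to zero otherwise, by Lemma 3.

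It remains to consider $d$ in the daughter. There are four cases, according to how many of $a,b,c$ the daughter contains.

- With none, the value averaged over the mother is $S_j^+/(N-1)\ge0$.
- With one, $d$ enters a cherry, so the value is nonnegative. If $j=2$, it is at least $1/3$, by Eq. 2 and Lemma 2.
- With two, say $x$ and $y$, the lineages $x,y,d$ form a clade. Each is the middle leaf with probability $1/3$, so the value is $-1/3$.
- With three, the value is $1/6$, by Lemma 4(a).

The negative case requires $j=2$. The two occupied loci are then equally likely to be the daughter, so the second case compensates for it. Thus $S_j\ge0$. For $j=1$, the same count gives

$$S_1=\frac{N-1}{N}\Big(S_1^++\frac{S_1^+}{N-1}\Big)+\frac1{6N}\ \ge\ S_1^+.$$

**A duplication: the sum $W_2$.** Let $L_1$ contain $x,y$ and let $L_2$ contain $z$. Let $L_e$ be the locus of $e$, if it has joined. Let $L$ be any locus other than $L_1,L_2$, possibly $L_e$.

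Define $\theta_L=\mathbb P(ij|le)-\mathbb P(il|je)$ for the four-lineage state above the event in which $l$ is in $L$, while $i,j$ share a locus containing neither $l$ nor $e$. The event gives the following values.

| Daughter | Mother | $d$ in $L_1$ | $d$ in $L_2$ |
|---|---|---|---|
| $L_1$ | $L_2$ | $-1/3$ | $0$ |
| $L_2$ | $L_1$ | $W_1^+$ | $1/3$ |
| $L_1$ | $L$ | $-1/3$ | $\theta_L$ |
| $L_2$ | $L$ | $\ge-\theta_L$ | $\ge1/3$ |
| $L_e$ | $L_1$ | $0$ | $E$ |
| $L_e$ | $L_2$ | $-E$ | $0$ |

The entries $-1/3$ were computed above, and the bound $-\theta_L$ is Lemma 4(b). The first four entries of the last column follow from Eq. 2 and Lemma 2. In the last two rows, $E$ is the value of the state with loci $\{x,y,e\}$ and $\{z,d\}$, and the other entries follow by exchanging $d$ and $e$.

The first two rows have a nonnegative total. So do the next two for each $L$, and so do the last two. Every remaining (daughter, mother) pair leaves the state unchanged and contributes $W_2^+$. All pairs are equally likely, so $W_2\ge0$.

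**A duplication: the sum $W_3$.** By symmetry, $W_3$ is three times the value of the state with loci $\{x,d\},\{y\},\{z\}$. We again group the (daughter, mother) pairs.

- If $\{x,d\}$ is the daughter, then $d$ enters a cherry and the value is nonnegative.
- If $\{y\}$ is the daughter, the two mothers $\{x,d\}$ and $\{z\}$ together contribute $W_2^+\ge0$. The same holds with $y$ and $z$ exchanged.
- Any other pair that changes the state puts $e$ with $\{x,d\}$, with $y$ or with $z$. The new state is preserved by exchanging $d$ and $e$ and suitably permuting $a,b,c$, so its value is zero.
- A pair that leaves the state unchanged contributes $W_3^+/3\ge0$.

This proves Eq. 5.

Finally, $d$ enters a uniform locus at $v_3$. Let $p_j$ be the probability that $a,b,c$ reach $v_3$ uncoalesced in $j$ loci. By Lemma 3,

$$\Delta(H)=\frac{p_1S_1+p_2S_2+p_3S_3}{N_3},\tag{6}$$

with the sums evaluated just above $v_3$. The lineages $b$ and $c$ enter the locus of $a$ with probabilities $1/N_1$ and $1/N_2$. At each duplication, this locus avoids being the daughter with probability at least $1/2$. Hence $p_1\ge2^{-J}e^{-t_1-3t_2}/(N_1N_2)$, and Eq. 3 follows from Eqs. 5 and 6. □

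*Remark 1.* The inequality does not follow from symmetry alone. Take three loci at $v_1,v_2,v_3$, with no events between them, and one duplication between $v_3$ and $v_4$. Let the lengths below $v_4$ be zero and the interval above it be infinite. Without the founder rule, $a,b,c,d$ fall independently into the two loci at $v_4$ with probabilities $2/3$ and $1/3$, while $e$ is uniform. Then

$$\Delta=\Big(\frac13-\frac16\Big)\Big(\frac{8-1}{27}\cdot\frac16-\frac{12-6}{27}\cdot\frac13\Big)=-\frac5{972}.$$

Nor can the rule be waived when the mother leaves no descendants. Under that convention, adding a loss between $v_3$ and $v_2$ and retaining one copy per species gives $\Delta=-1/72$ by direct enumeration.

### 4.2 Statistical Consistency

**Theorem 2 (Statistical consistency of MLR).** *Let $T$ have at least seven leaves or be the six-taxon caterpillar. Given $T$, MLR is a statistically consistent estimator of $R$ under every regular DLC model, and under the birth–death GDL model with positive duplication rates.*

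*More precisely, let $\gamma>0$ be a lower bound on the nonzero values of $|\Delta|$ for the chosen quintets. If $k\ge8\gamma^{-2}\ln(2n/\delta)$, then MLR returns $R$ with probability at least $1-\delta$.*

*Proof.* Fix an internal vertex $v$ and its quintet $q$. If the root lies from $v$ toward $a,b,c$, then $\{d,e\}$ is a clade of $R|_q$, and $\Delta=0$ by Theorem 1(a).

If the root lies toward $e$, then $R|_q=((((a,b),c),d),e)$ with $v_3=v$, and every history has $\Delta(H)\ge0$. In a regular model, the bound in Eq. 3 is positive whenever the five species are present. Hence $\Delta>0$.

In the GDL model, there is positive probability that the five species are present, that $N_3=3$, and that no event occurs between $v_1$ and $v_3$. For such a history, $p_3=2/9$. When all three loci are occupied, $d$ coalesces with the lineage in its locus before the next event. Thus $S_3=\sum_x\mathbb P(xe|yz)=1$, and Eq. 6 again gives $\Delta>0$.

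If the root lies toward $d$, then $\Delta<0$ by symmetry.

Since $|\varphi|\le1$, Hoeffding's inequality gives $\mathbb P(|\hat\Delta-\Delta|\ge\tau)\le2e^{-k\tau^2/2}=\delta/n$ at each vertex. The condition on $k$ says that $2\tau\le\gamma$. So, with probability at least $1-\delta$, every internal vertex points toward the root edge. No other edge has this property, because an internal vertex separates it from the root edge. With $\delta=1/k$, the condition on $k$ holds for all large $k$. □

*Remark 2.* The bound in Eq. 3 is local. Suppose that, for each chosen quintet with $\Delta\ne0$, a family has probability at least $\eta$ of containing its five species and satisfying

$$N_1,N_2,N_3,J\le K,\qquad t_1,t_2\le g,\qquad t_3\ge f.$$

Here $t_1$ and $t_2$ are lengths of single edges of $R$. We can then take $\gamma=\eta\,2^{-K}e^{-4g}(1-e^{-3f})/(6K^3)$. For fixed $\eta,K,g$ and $f\le1$, MLR therefore needs only $O(f^{-2}\log(n/\delta))$ gene trees.

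### 4.3 Identifiability and Its Limits

We first show that the unrooted tree need not be given. The following lemma is the analogue, for our model, of the quartet results in [8,9,7].

**Lemma 5 (Unrooted topology).** *In a regular DLC model with $n\ge5$, if $T$ displays $ab|cd$, then $\mathbb P(ab|cd)>\mathbb P(ac|bd)=\mathbb P(ad|bc)$.*

For $0\le m\le3$, let $T_m$ consist of a central vertex $o$ joined to $m$ cherries and $3-m$ single leaves. Thus $T_2$ is the five-taxon tree, and $T_3$ is the six-taxon tree with three cherries. Let $V_m$ be the vector space of signed measures on unrooted binary gene trees that are invariant under exchanging the two taxa of any cherry of $T_m$.

**Definition 3 (Basic distributions).** *Root $T_m$ at $o$, and choose $N\in\{1,2,3\}$. Let the stem have $N-1$ duplications above an interval of infinite length. Give the edge above each cherry one of the following:*

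*(i) no events and length zero;*

*(ii) $N-1$ losses and length zero;*

*(iii) $N-1$ losses above an interval of infinite length.*

*Add losses on the pendant edges to leave one copy per species. The resulting gene tree distributions are called basic.*

**Lemma 6.** *The basic distributions span $V_m$.*

**Theorem 3 (Identifiability of the rooted species tree).**

*(a) Suppose that $n\ge5$ and that $T$ is neither $T_2$ nor $T_3$. Among regular DLC models, the distribution of unrooted gene trees determines $R$.*

*(b) If $T$ is $T_2$ or $T_3$, then one gene tree distribution arises from a regular DLC model on each of three different rootings of $T$. In these models, every family has exactly one copy in every species.*

*Consequently, for $n\ge3$, all rooted species trees on $n$ taxa are identifiable if and only if $n\ge7$.*

*Proof.* Part (a) follows from Lemma 5 and Theorem 2.

For (b), use Lemma 6 to choose a basis $\mu_1,\ldots,\mu_D$ of $V_m$ consisting of basic distributions. Let $\mu$ be their average. Root $T$ on any one of the three edges at $o$. This resolves the trifurcation at $o$ by adding an internal edge. Give that edge length zero and no events, so that each $\mu_i$ comes from a history on the new rooted tree.

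Now give each internal edge of length zero the length $\epsilon$, and replace each infinite length by $1/\epsilon$. The resulting distributions $\mu_i^\epsilon$ converge to $\mu_i$ as $\epsilon\to0$. They belong to $V_m$, because each cherry of $T$ is still a clade and so its two taxa are exchangeable.

For small $\epsilon$, the $\mu_i^\epsilon$ therefore form a basis, and the coordinates of $\mu$ in this basis are close to $1/D$. These coordinates are positive, and they sum to one because all the measures have total mass one. They define a regular DLC model with gene tree distribution $\mu$. The same $\mu$ works for all three rootings.

For $n=4$, the root is already unidentifiable under the MSC [1]. For $n=3$, there is only one unrooted tree. □

The tree $T_3$ is also the exceptional case left unresolved in ADR's study of split probabilities under the MSC [2]. Theorem 3(b) concerns a larger model and does not settle that case.

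The construction above uses variation between families. QR and QR-STAR fail even with constant rates, and on trees whose root is identifiable.

**Theorem 4 (Inconsistency of QR and QR-STAR).** *Fix $n\ge5$, a positive loss rate, and the weights in the cost function. Consider families that have two ancient loci, undergo no further duplication, and are kept only if every species retains exactly one copy. There are an ultrametric species tree on $n$ taxa, a constant population size and a linear encoding for which QR and QR-STAR return the true root with probability tending to zero as $k\to\infty$.*

## 5 Discussion and Concluding Remarks

We have characterized the species trees whose roots are identifiable under regular DLC models, and given one linear-time method that roots all of them. To our knowledge, MLR is the first method proven to root a species tree consistently from unrooted gene trees in a model with both ILS and GDL.

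The results separate two signals that agree under the MSC. The first comes from quintets divided two, two and one around a vertex, and hidden paralogy can reverse it. A loss above a cherry $ab$ puts $a$ and $b$ in one locus without making them coalesce. This favors trees with $a$ or $b$ in the middle over trees that place them in different cherries, which under the MSC is evidence for the complementary clade. The second signal comes from quintets divided three, one and one, and Theorem 1 shows that it keeps its sign. Seven is the smallest number of taxa that provides such a quintet at every vertex of every tree.

Several questions remain. Remark 1 shows that other treatments of the daughter locus can reverse the second signal too. We do not know whether large trees remain identifiable under those conventions when histories are arbitrary. We have not analyzed STRIDE or DISCO+QR, which use the multi-copy structure that MLR discards. Gene tree estimation error and horizontal transfer are outside the model, and the accuracy of MLR on data has not been tested.

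# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Number the loci in each interval uniformly at random, independently between intervals. At each event, record the map from the numbers below it to the numbers of their parents above it. At a duplication, also record the daughter.

Given everything above the event, this record is uniform among records of its type, because the affected locus and the new numbering are uniform. The records are therefore independent, and reading them upward gives the stated rules.

Given the records, each locus runs Kingman's coalescent for prescribed times. The founder rule is a run of infinite length in the daughter. The last claim follows because Kingman's coalescent restricted to a subset of lineages is again Kingman's coalescent. □

### A.2 Proof of Lemma 2

*Proof.* The first coalescence among the four lineages determines their quartet. Condition on the set of these lineages that lie in the locus where it occurs. This set contains both or neither of $i,j$.

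If the set has two elements, it is $\{i,j\}$ or $\{l,m\}$, and the quartet is $ij|lm$. If it has three or four elements, the merging pair is uniform in it, and the three quartets are equally likely. □

### A.3 Proof of Lemma 3

*Proof.* If $a,b,c$ have merged into one lineage, then $de$ is a cherry of the unrooted tree and $\varphi=0$. Otherwise there are two lineages $X$ and $z$, and by Eq. 2 exchanging them negates $F$.

If $X$ and $z$ share a locus, or if $d$ is alone, this exchange preserves the state, so $F=0$. In the remaining case, it exchanges the placement of $d$ with $X$ and the placement of $d$ with $z$. These two values cancel. □

### A.4 Proof of Lemma 4

*Proof.* Let $\Lambda$ be the set of lineages in the locus of the first coalescence, just before it occurs. Given $\Lambda$, the merging pair is uniform in $\Lambda$, so the law of the gene tree is invariant under permutations of $\Lambda$.

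(a) If $e\in\Lambda$, then $d$ and $e$ are exchangeable, and $\varphi$ has conditional mean zero. Otherwise $\Lambda=\{a,b,c,d\}$. After the first coalescence, three of the four remaining lineages share a locus, so their quartet is uniform. By Eq. 2, the mean of $\varphi$ is $1/3$ if the first pair contains $d$, and zero otherwise. Each case has probability $1/2$.

(b) Let $\chi=\mathbb 1[xy|ze]-\mathbb 1[xz|ye]$. We show that $\varphi+\chi$ has nonnegative mean given $\Lambda$. The set $\Lambda$ contains all or none of $x,y,d$, which leaves three cases.

- If $\Lambda=\{z,e\}$, then $\chi=1$ and $\varphi\ge-1$.
- If $\Lambda=\{x,y,d\}$, then $d$ is the middle leaf with probability at most $1/3$, so $\varphi$ has mean at least $-1/3$. With probability $1/3$, the first pair is $xy$ and $\chi=1$. Otherwise, $\chi$ has nonnegative mean by Lemma 2.
- If $|\Lambda|\ge4$, then three of $x,y,z,e$ are exchangeable, so $\chi$ has mean zero. As in (a), the mean of $\varphi$ is $0$ or $1/6$.

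(c) We show that $\mathbb 1[xe|yz]-\varphi$ has nonnegative mean given the first pair to coalesce. Recall that $x$ and $d$ remain in the same locus.

- If the pair contains $e$, then $\varphi\le0$.
- If it is $yz$, then $\mathbb 1[xe|yz]=1\ge\varphi$.
- If it is $dx$, then $\varphi=\mathbb 1[xe|yz]$.
- If it is $dy$, then $\varphi=\mathbb 1[ye|xz]$. The lineages carrying $x$ and $y$ now share a locus, so $ye|xz$ and $xe|yz$ are equally likely.
- If it is $xy$, then the new lineage $X$ shares a locus with $d$. By Eq. 2 and Lemma 2, $\varphi$ has nonpositive mean.

The pairs $dz$ and $xz$ are symmetric to the last two cases. □

### A.5 Proof of Lemma 5

*Proof.* Fix a history in which the four species are present. After relabeling, their rooted species tree is $(((a,b),c),d)$ or $((a,b),(c,d))$. Exchanging $a$ and $b$ gives the equality.

Let $w$ be the lowest common ancestor of $a$ and $c$, and suppose it has $N$ loci. Let $\chi=\mathbb 1[ab|cd]-\mathbb 1[ac|bd]$. First modify the process by suppressing all coalescences below $w$. This does not change the loci that the lineages follow.

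Given the locus ancestry above their common ancestor, $a$ and $b$ reach $w$ in independent, identically distributed loci. By the Cauchy–Schwarz inequality, they share a locus with probability at least $1/N$, as in [8, Lemma 1]. By the symmetry among loci, their joint position is therefore a mixture of two independent uniform loci and one common uniform locus. In the balanced case, the same holds independently for $c$ and $d$.

If either pair is in the common-locus component, then $\chi$ has nonnegative mean by Lemma 2. Otherwise $a,b,c$ are exchangeable, and the mean is zero. So $\mathbb E[\chi]\ge0$ in the modified process.

Couple the two processes to agree when nothing coalesces below $w$. If something does, the original process has $\chi=1$, which is at least the modified value. With positive probability, $a$ and $b$ coalesce below $w$ and $c$ enters their locus. On this event the modified process has conditional mean zero. Hence $\mathbb E[\chi]>0$ in the original process. Averaging over histories proves the lemma. □

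### A.6 Proof of Lemma 6

*Proof.* In a basic distribution, the lineages in each locus at $o$ form a Kingman tree. There are at most three such trees, so they join in only one way as an unrooted tree. We use the following standard probabilities of labeled Kingman trees.

| Leaves | Caterpillar | Pseudo-caterpillar | Balanced |
|---|---|---|---|
| 3 | $1/3$ | – | – |
| 4 | $1/18$ | – | $1/9$ |
| 5 | $1/180$ | $2/180$ | $3/180$ |

Option (i) of Definition 3 places the two lineages of a cherry independently at $o$. Option (ii) places them *together*, in one uniform locus. For $N\ge2$, a linear combination of these options places them *separately*, in two distinct uniform loci. We may use such combinations for several cherries at once and remain in the span.

We use induction on $m$; the case $m=0$ is trivial. Option (iii) replaces a cherry by a single lineage. By induction, the span therefore contains every invariant measure supported on trees that have a given cherry of $T_m$ as a cherry.

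Call a tree *mixed* if it has no cherry in common with $T_m$. It remains to obtain the uniform distribution on each orbit of mixed trees, and we may discard all other trees in doing so. We write $A$ for either leaf of the first cherry, and similarly $B$ and $C$. We identify an orbit with its uniform distribution, and write $\equiv$ for equality modulo the span.

**One cherry.** There is one mixed orbit. Taking $N=1$ with option (i) gives it positive mass, so it is in the span.

**Two cherries.** Let $c$ be the single leaf. The mixed orbits are $AB|A|Bc$, $AB|B|Ac$ and $AB|c|AB$.

Place $A$ together and $B$ separately. A mixed tree can arise only if the locus of $A$ contains one $B$. Given this, $c$ is in that locus with probability $1/N$, which yields a distribution that does not depend on $N$. Otherwise the mixed part is $\frac23\,AB|A|Bc$.

Comparing $N=2$ with $N=3$ shows that $AB|A|Bc\equiv0$. By symmetry, $AB|B|Ac\equiv0$. Taking $N=1$ with option (i) then gives the last orbit.

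**Three cherries.** There are ten mixed orbits. Nine are caterpillars, obtained by permuting the letters in

$$\mathsf p_C=AB|C|C|AB,\qquad \mathsf q_A=AB|B|C|AC,\qquad \mathsf r_A=AB|C|B|AC.$$

The tenth, $\mathsf s$, has the three cherries $AB$, $BC$ and $AC$. Each $\mathsf p$ orbit contains four trees, and every other orbit contains eight.

First place $A$ together, and place $B$ and $C$ separately. If the locus of $A$ contains both a $B$ and a $C$, the mixed part is

$$\tfrac19(2\mathsf s+\mathsf q_B+\mathsf q_C+\mathsf r_B+\mathsf r_C).$$

This always happens for $N=2$, so this measure is in the span. For $N=3$, the only other mixed outcomes come from the partitions $\{AAB,BC,C\}$ and $\{AAC,BC,B\}$. They have equal positive probability and give $\frac23\mathsf q_B$ and $\frac23\mathsf q_C$. Hence $\mathsf q_B+\mathsf q_C\equiv0$. Permuting the letters in these two relations gives

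$$\mathsf q_A\equiv\mathsf q_B\equiv\mathsf q_C\equiv0,\qquad \mathsf r_A\equiv\mathsf r_B\equiv\mathsf r_C\equiv-\mathsf s.\tag{7}$$

Next take $N=2$ and place all three cherries separately. Each locus contains $ABC$, so each $\mathsf p$ orbit has mass $1/9$ and each $\mathsf r$ orbit has mass $2/9$. Therefore

$$\mathsf p_A+\mathsf p_B+\mathsf p_C\equiv6\mathsf s.\tag{8}$$

Finally take $N=2$, place $A$ together and $B$ together, and place $C$ separately. If $A$ and $B$ are in different loci, the mixed part is a multiple of $\mathsf q_C$. Otherwise a uniformly chosen $C$ is the outgroup to a Kingman tree on the other five leaves.

Taking a cherry leaf of a six-leaf caterpillar as the outgroup leaves a rooted caterpillar. Taking either of its other two leaves gives a balanced tree. Any leaf of a three-cherry tree gives a pseudo-caterpillar. Multiplying the resulting probabilities by the orbit sizes and by 180, and dropping the $\mathsf q$ terms, we obtain

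$$4\mathsf p_A+4\mathsf p_B+12\mathsf p_C+16\mathsf r_A+16\mathsf r_B+8\mathsf r_C+16\mathsf s\equiv0.$$

By Eqs. 7 and 8, the left side is equivalent to $8\mathsf p_C$. By symmetry, all three $\mathsf p$ orbits are in the span. Eq. 8 then gives $\mathsf s$, and Eq. 7 gives the remaining orbits. □

## B Lack of Consistency of QR and QR-STAR

*Proof of Theorem 4.* Let $Y$ be a rooted binary tree on $n-3$ taxa, with leaves $d$ and $e$ on opposite sides of its root. Consider the two rootings

$$R=(c,((a,b),Y)),\qquad R'=((a,b),(c,Y))$$

of the same unrooted tree. The true tree is $R$. Give it height 1, put the parent of $a,b$ at height $1/2$, and put all other internal vertices at heights in $[1-\epsilon,1]$, with all edges of positive length. Choose the population size so that coalescent length is $\epsilon$ times elapsed time. The stem has one duplication above an infinite interval.

Let $q=\{a,b,c,d,e\}$. In a linear encoding, $q$ can represent the pendant edges of $a,b,c$, the edge next to the cherry $ab$, and the edge next to $Y$. Every edge within $Y$ can be represented by a quintet that avoids $c$. The trees $R$ and $R'$ agree on quintets that avoid $c$, so only $q$ contributes to the difference of their costs.

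As $\epsilon\to0$, the probability of retaining exactly one copy per species stays bounded away from zero. Coalescences below the root and losses on the short edges have vanishing probability. The conditional probability of a loss on the edge above $ab$ tends to some $\pi>0$.

Without that loss, the five lineages are exchangeable in the limit, and their tree has the uniform distribution $U$. With it, $a,b$ share one of the two loci, while $c,d,e$ are independent and uniform. Call the resulting distribution $\nu$. The distribution on $q$ thus tends to $u=(1-\pi)U+\pi\nu$.

Divide the 15 trees into three types:

- type I, in which $ab$ is a cherry (three trees);
- type II, in which $a$ or $b$ is the middle leaf (six trees);
- type III, the other six trees.

By symmetry, $\nu$ is constant on each type. The total mass of each type is computed as follows.

| Number of $c,d,e$ in the locus of $a,b$ | Probability | I | II | III |
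|---|---|---|---|---|
| 0 | $1/8$ | $1$ | $0$ | $0$ |
| 1 | $3/8$ | $1/3$ | $2/3$ | $0$ |
| 2 | $3/8$ | $2/9$ | $1/3$ | $4/9$ |
| 3 | $1/8$ | $1/5$ | $2/5$ | $2/5$ |

Hence $\nu$ gives each tree of type I, II and III probability $86/720$, $51/720$ and $26/720$, respectively.

For the balanced tree $R'|_q$, the ADR classes of equally likely trees are

$$K_1=\{ab|c|de\},\qquad K_2=\{ab|d|ce,\ ab|e|cd\},\qquad K_3=\{ac|b|de,\ bc|a|de\},$$

the set $K_4$ of the other four trees of type II, and the set $K_5$ of trees of type III. The ADR inequalities are $K_1>K_2>K_4>K_5$ and $K_1>K_3>K_4$. The distribution $u$ satisfies all the equalities and the weak forms of all the inequalities, so it incurs no penalty for them.

For the pseudo-caterpillar $R|_q$, ADR require $\mathbb P(ad|c|be)>\mathbb P(cd|a|be)$. The first tree has type III and the second has type II, so $u$ violates this inequality by $25\pi/720$. The sixth and seventh smallest entries of $u$ also differ by $25\pi/720$.

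Fix a sufficiently small $\epsilon$. By continuity and the law of large numbers, two things hold with probability tending to one as $k\to\infty$. First, the penalties for the ADR relations are strictly larger for $R$ than for $R'$. Second, the estimated shape is not a pseudo-caterpillar, so in QR-STAR the tree $R$ pays the shape penalty $C$, while $R'$ pays at most $C$. Both methods then prefer $R'$ to the true tree. □
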